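# Optimal proposal covariances for random-walk Metropolis algorithms in singular Bayesian models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a Bernstein–von Mises theorem, the inverse Fisher information is a natural proposal covariance for random-walk Metropolis algorithms. In singular models this matrix need not exist, and the posterior concentrates on curved sets at several different rates. We determine the rate-optimal proposal covariances for real-analytic models with arbitrary singularities, as the sample size $n$ grows. The Fisher information is replaced by two matrices. One decides which proposals keep a non-vanishing acceptance probability, and the other decides how long those proposals take to mix within modes. Their smallest cost is $n^\gamma$ for a rational number $\gamma$. When the posterior stays away from the boundary, this cost is attained by inverting the Fisher information averaged over a fixed number of posterior draws. In a three-parameter regression, this choice costs $n^{1/2}$ iterations, whereas the exact posterior covariance costs $n^{3/4}$ and the Fisher information at a single draw costs at least $n$. We also characterize the models in which some Gaussian proposal avoids a polynomial cost. The orders are exact when the learning coefficient has multiplicity one, and the exponents are exact in all cases.

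## 1 Introduction

### 1.1 Random-walk Metropolis algorithms and singular models

Let $\pi_n$ be the posterior density of a parameter $\theta\in\Theta\subset\mathbb R^d$ given $n$ observations. From the state $\theta$, a random-walk Metropolis (RWM) algorithm proposes $\theta+\mathbf S_n\epsilon$, with $\epsilon$ standard normal, and accepts with probability $\min\{1,\pi_n(\theta+\mathbf S_n\epsilon)/\pi_n(\theta)\}$. The user chooses the positive definite matrix $\mathbf V_n:=\mathbf S_n\mathbf S_n^T$.

A model is *singular* when its Fisher information degenerates at parameters that represent the true distribution. This is typical of mixtures, factor models and neural networks with more components than the data require (Watanabe, 2009). The posterior is then generally far from Gaussian, however large $n$ is.

### 1.2 Optimal-scaling problems

Roberts et al. (1997) derived the 0.234 acceptance rule for product targets as $d\to\infty$. Schmon and Gagnon (2022) instead fixed $d$ and let $n\to\infty$. Assuming a Bernstein–von Mises theorem, they showed that RWM converges to RWM on a Gaussian target, and they recommended taking $\mathbf V_n$ proportional to the inverse Fisher information at an estimate. We ask what should replace this recommendation when their assumption fails.

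Rudolf and Sprungk (2022) proved that proposals built from a Laplace approximation remain efficient when the posterior concentrates at a point or along an affine subspace. Beskos et al. (2018) obtained diffusion limits on flat ridges, and Au et al. (2023) designed a different sampler for smooth curved ones. For singular models, the closest work is that of Nagata and Mototake (2024), who studied the acceptance rate of single-coordinate updates with large steps. Larsson (2026) and Wang and Zhu (2026) studied Langevin diffusions for analytic potentials. The choice of shape was analysed by Negrea (2019) for block-product targets and by Hird and Livingstone (2025) for strongly log-concave ones. To our knowledge, the optimal proposal covariance has not been identified for any general class of singular posteriors.

### 1.3 Contributions

We allow arbitrary analytic singularities and arbitrary sequences $\mathbf V_n$, with no bound on their condition numbers. The contributions are:

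1. a characterization of the proposals whose acceptance probability does not vanish, a formula for their cost, and a description of all the optimal ones (Theorem 1);
2. a proof that the Fisher information averaged over a few posterior draws yields an optimal proposal (Theorem 2);
3. a converse to the regular theory: a polynomial cost can be avoided only if the posterior satisfies a weak form of the Bernstein–von Mises property (Proposition 2);
4. an example in which matching the exact posterior covariance loses a power of $n$ (Section 4).

Averaging information matrices over the posterior is an existing idea; see Cui et al. (2014) for inverse problems and Titsias (2023) for Langevin algorithms. What is new here is its optimality for singular models. Resolution of singularities was brought into Bayesian asymptotics by Watanabe (2009), and its use to describe metric geometry goes back to Hsiang and Pati (1985).

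### 1.4 Notation and framework

The dimension is fixed and we condition on the data, on which $\mathbf V_n$ may depend. In probabilistic statements, $\theta$ and $\theta'$ are independent draws from $\pi_n$. We write $X_n\lesssim Y_n$ when $X_n\le M_nY_n$ with $M_n$ bounded in probability, and $\asymp$ when this holds in both directions. Symmetric matrices are compared as quadratic forms, and $\mathbf 1$ is the identity.

Let $P_n$ be the RWM kernel and $a_n(\theta)$ the probability of accepting a move from $\theta$. Efficiency is measured by the time two chains need to forget their starting points:
$$\tau_n(\theta,\theta'):=\min\{k:\|P_n^k(\theta,\cdot)-P_n^k(\theta',\cdot)\|_{\rm TV}\le 1/4\}.$$

## 2 Large-sample asymptotics of RWM in analytic models

We give two assumptions and two definitions, and then the main result.

**Assumption 1 (Analytic model).** The set $\Theta=\{\theta\in\mathcal U:f_1(\theta)\ge0,\dots,f_r(\theta)\ge0\}$ is compact and equals the closure of its interior. Here $\mathcal U$ is open and connected, and the $f_i$ are non-zero analytic functions. There is a smooth map $\rho$ from $\mathcal U$ to a Hilbert space such that $K:=\|\rho\|^2$ is analytic, is not identically zero, and vanishes somewhere in $\Theta$.

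Set $\mathcal I(\theta):=D\rho(\theta)^*D\rho(\theta)$. In Gaussian regression, one takes $\rho(\theta)$ to be the model regression function minus the true one. For densities $p_\theta$ with truth $p_*$, a natural choice is $\rho(\theta)=2(\sqrt{p_\theta}-\sqrt{p_*})$. In both cases $\mathcal I$ is the Fisher information, up to the noise variance.

**Assumption 2 (Likelihood envelope).** On $\Theta$, $\pi_n\propto e^{-L_n}$, where for some constant $R$,
$$R^{-1}nK-R\le L_n\le RnK+R.$$

Suppose that $K$ is comparable to the Kullback–Leibler divergence and the prior density is bounded above and below. Then the standard form of the log-likelihood ratio in Watanabe (2009), whenever it applies, gives Assumption 2 with an $R$ that is bounded in probability over the data. This suffices, because our results hold for arbitrary sequences of posteriors with a given $R$, and hence uniformly over them.

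There are a rational $\lambda>0$, called the *learning coefficient*, and an integer $m\ge1$, its *multiplicity*, such that
$$\int_\Theta e^{-nK}\asymp n^{-\lambda}\ell_n,\qquad \ell_n:=(\log n)^{m-1}.$$
If $m=1$, the notation $X_n\lessapprox Y_n$ means $X_n\lesssim Y_n$. If $m>1$, it means $X_n\lesssim n^\varepsilon Y_n$ for every $\varepsilon>0$.

**Definition 1.** The sequence $\mathbf V_n$ is *stable* if $a_n(\theta)\gtrapprox1$.

Stability is what acceptance-rate tuning aims for: the acceptance probability does not collapse at typical states.

**Definition 2.** The *cost* of $\mathbf V_n$ is *at most* $t_n$ if, for every $\omega_n\to\infty$, there are partitions of $\Theta$ into a bounded number of cells such that $\tau_n(\theta,\theta')\lessapprox\omega_nt_n$ on the event that $\theta$ and $\theta'$ share a cell.

The cost is thus a mixing time within modes. The cells are needed because label switching produces separated modes even in a regular mixture. Lower bounds on the cost also apply to the partition with one cell, and therefore to global mixing.

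**Theorem 1.** *Under Assumptions 1 and 2, there are positive definite matrices $\mathbf C_n$ and $\mathbf F_n$, depending only on $(\Theta,K)$ and $n$, and a rational $\gamma\ge0$ with*
$$\operatorname{tr}(\mathbf C_n\mathbf F_n)\asymp n^\gamma,$$
*such that the following hold for every sequence $\mathbf V_n$.*

*(i) It is stable if and only if $\mathbf V_n\lessapprox\mathbf F_n^{-1}$.*

*(ii) If it is stable, its cost is at most $t_n$ if and only if $\mathbf C_n\lessapprox t_n\mathbf V_n$.*

*(iii) The smallest cost of a stable sequence is $n^\gamma$. A sequence is stable and has this cost if and only if*
$$n^{-\gamma}\mathbf C_n\lessapprox\mathbf V_n\lessapprox\mathbf F_n^{-1}.$$

*(iv) Whether or not it is stable, a cost of at most $t_n$ requires $t_n\gtrapprox n^{\gamma/3}$.*

In a regular model, $\mathcal I^{-1}/n$ describes both how far a chain must travel and how far it can step. In a singular model, the first role belongs to $\mathbf C_n$ and the second to $\mathbf F_n^{-1}$. Their mismatch is the part of the cost that no stable choice of shape removes. Proofs of the general results are in Appendix A.

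## 3 Tuning guidelines and analysis of the posterior geometry

Section 3.1 identifies $\mathbf F_n$ and derives a guideline from it. Section 3.2 gives the local result behind Theorem 1. Section 3.3 identifies $\mathbf C_n$ and the models with $\gamma=0$.

### 3.1 Tuning guidelines

Given independent posterior draws $\theta_1,\dots,\theta_q$, define
$$\widehat{\mathbf F}_n:=\mathbf 1+\frac nq\sum_{l=1}^q\mathcal I(\theta_l).$$

**Theorem 2 (Averaged Fisher information).** *Suppose that Assumptions 1 and 2 hold and that $\operatorname{dist}(\theta,\partial\Theta)\gtrsim1$. Let $\delta>0$. Take $\varepsilon=0$ if $m=1$, and any $\varepsilon>0$ otherwise. For every sufficiently large fixed $q$, there is a constant $M$ such that, for large $n$,*
$$M^{-1}n^{-\varepsilon}\mathbf F_n\le\widehat{\mathbf F}_n\le M\mathbf F_n$$
*with probability at least $1-\delta$. On this event, $n^{-\varepsilon}\widehat{\mathbf F}_n^{-1}$ is stable and has cost at most $n^{\gamma+\varepsilon}$. Moreover, $\gamma\le1$.*

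The guideline is therefore: *average the Fisher information over a few posterior draws, and take $\mathbf V_n$ proportional to $\widehat{\mathbf F}_n^{-1}$.* It requires pilot draws, but no knowledge of the singularities. In a regular model with true parameter $\theta_0$, we have $\widehat{\mathbf F}_n/n\to\mathcal I(\theta_0)$, so it agrees with the guideline of Schmon and Gagnon (2022).

Theorem 1 also evaluates any competing shape $\mathbf M_n$. The best stable multiple of $\mathbf M_n$ has cost
$$\operatorname{tr}(\mathbf F_n\mathbf M_n)\operatorname{tr}(\mathbf C_n\mathbf M_n^{-1}).\tag{1}$$

### 3.2 Analysis of RWM near a posterior draw

We use resolution of singularities in the following form (Hironaka, 1964; Watanabe, 2009, Theorem 2.3). Near any zero of a non-zero analytic function $f$, there is a proper analytic map from a $d$-dimensional manifold that is an isomorphism away from the zeros of $f$. In suitable local coordinates, both the pull-back of $f$ and the Jacobian determinant are monomials times non-vanishing functions.

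Apply this to $Kf_1\cdots f_r$; each factor then also has monomial form. Cut the coordinate neighbourhoods into orthants and use compactness. This gives finitely many *charts* $g$, analytic near $[0,1]^d$ and injective on $(0,1)^d$, whose images lie in $\Theta$ and cover it up to a null set. In each chart, up to positive analytic factors,
$$K(g(u))=u^\kappa,\qquad|\det Dg(u)|=\prod_i u_i^{b_i-1},$$
with even integers $\kappa_i\ge0$ and integers $b_i\ge1$. The coefficient $\lambda$ is the minimum of $b_i/\kappa_i$ over all charts and indices, and $m$ is the largest number of indices attaining it in one chart. Charts with $m$ such indices are called *leading*. They carry posterior mass $1-o(1)$.

In a leading chart, put
$$\Gamma(x):=g(e^{-x_1},\dots,e^{-x_d}),\qquad \mathbf J(\theta):=D\Gamma(x)\quad\text{for }\theta=\Gamma(x).$$
The matrix $\mathbf J\mathbf J^T$ acts as a local posterior covariance. Let $s_1\ge\dots\ge s_d$ be the singular values of $\mathbf S_n^{-1}\mathbf J(\theta)$, which are the local widths in units of one proposal. Define
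$$A(\theta):=\prod_{i=1}^d\min(1,s_i),\qquad T(\theta):=\frac{\max(1,s_1^2)}{A(\theta)}.$$

**Proposition 1.** *Under Assumptions 1 and 2, for every sequence $\mathbf V_n$:*

*(i) $A(\theta)\lesssim a_n(\theta)\lesssim\ell_nA(\theta)$;*

*(ii) $\tau_n(\theta,\theta')\gtrsim\ell_n^{-1}\max\{A(\theta)^{-1},s_1^2\}$;*

*(iii) for every $\omega_n\to\infty$, there are partitions into at most $N=N(\Theta,K)$ cells such that, with probability tending to one, either $\theta$ and $\theta'$ lie in different cells or*
$$\tau_n(\theta,\theta')\le\omega_n\ell_n^6\max\{T(\theta),T(\theta')\}.$$

If a point lies in several leading charts, (i) and (ii) hold for each of them, and (iii) uses the largest value of $T$.

### 3.3 Connection to Bernstein–von Mises theorems

**Proposition 2.** *Let Assumptions 1 and 2 hold.*

*(i) For every sequence of vectors $\xi_n$, we have $\{\xi_n^T(\theta-\theta')\}^2\lessapprox\xi_n^T\mathbf C_n\xi_n$ on the event that $\theta$ and $\theta'$ share a leading chart. Any other sequence of matrices with this property is $\gtrapprox\mathbf C_n$.*

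*(ii) We have $\gamma=0$ if and only if $(\det\mathbf C_n)^{1/2}\lessapprox n^{-\lambda}$.*

*(iii) If $m=1$, the singular values of $\mathbf J(\theta)$ have orders $n^{-\alpha_1},\dots,n^{-\alpha_d}$. The $\alpha_i$ are rational, depend only on the chart, and sum to $\lambda$.*

By (i), $\mathbf C_n$ is a pooled covariance that ignores regions of negligible mass.

To interpret (ii), take $m=1$, so that $\pi_n=O(n^\lambda)$. The condition says that the posterior has finitely many parts which, after centring and one common linear standardization, are tight with bounded densities. This is a Bernstein–von Mises property without the requirement of a Gaussian shape; Athreya and Hwang (2010) and Bras (2022) give sufficient conditions for limits of this kind. By Theorem 1, the cost can be made bounded when the property holds. When it fails, every Gaussian proposal has at least polynomial cost.

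Part (iii) splits the learning coefficient into directional rates; compare the directional orders considered by Shirodkar (2026). These rates can be read from RWM itself, since the step size $n^{-s}$ gives an acceptance probability of order $n^{-\sum_i(\alpha_i-s)_+}$.

## 4 A two-compartment regression

Each of $n$ subjects is measured at times $t=1,2,3$, with independent standard normal errors and mean
$$p\,e^{-(\mu+\nu_1)t}+(1-p)\,e^{-(\mu+\nu_2)t}.$$
The true mean is $e^{-\mu t}$, so one compartment would suffice. The prior on $\theta=(p,\nu_1,\nu_2)$ is uniform on $[0,1]\times[-1,1]^2$. We derive the following costs.

**Table 1.** Cost of the best stable multiple of each shape.

| Shape of $\mathbf V_n$ | Cost |
|---|---|
| Identity | $n$ |
| $\{\mathbf 1+n\mathcal I(\theta_1)\}^{-1}$, at a single draw | at least $n$ |
| Exact posterior covariance | $n^{3/4}$ |
| $\widehat{\mathbf F}_n^{-1}$ | $n^{1/2}$ (optimal) |

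**The posterior.** Let $\rho(\theta)\in\mathbb R^3$ be the model mean minus the true mean. Then $L_n=nK/2-\sqrt n\,Z^T\rho$ with $Z$ standard normal. Hence $|L_n-nK/2|\le nK/4+|Z|^2$, and both assumptions hold.

Put $r_k=p\nu_1^k+(1-p)\nu_2^k$ and $\Delta=\nu_1-\nu_2$, so that $r_2=r_1^2+p(1-p)\Delta^2$. The function $\psi(t)=pe^{-\nu_1t}+(1-p)e^{-\nu_2t}-1$ satisfies $\psi(t)=-r_1t+O(r_2)$ and $\psi(2)-2\psi(1)\asymp r_2$. Therefore
$$K\asymp r_1^2+r_2^2\asymp r_1^2+p^2(1-p)^2\Delta^4.$$
The coordinates $(p,\Delta,r_1)$ have unit Jacobian, and integration gives $\lambda=3/4$ and $m=1$. The density of $(p,\tilde\Delta,\tilde r):=(p,n^{1/4}\Delta,n^{1/2}r_1)$ is bounded by the integrable function $C\exp[-c\{\tilde r^2+p^2(1-p)^2\tilde\Delta^4\}]$. In particular, the boundary condition of Theorem 2 holds.

**The two matrices.** Let $\mathbf W=\operatorname{diag}(1,n^{-1/4},n^{-1/4})$. The vector
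$$\mathbf W^{-1}\theta=(p,(1-p)\tilde\Delta,-p\tilde\Delta)+o_P(1)$$
is tight, and its limit laws give no mass to any plane. Proposition 2(i) gives $\mathbf C_n\asymp\mathbf W^2$.

By Theorem 1(i), the order of $\mathbf F_n$ does not depend on the choice of $\rho$, so we may apply Theorem 2 with $\rho=(r_1,r_2)$. We have $\mathbf W\nabla r_1=n^{-1/4}(\tilde\Delta,p,1-p)$ and $|\mathbf W\nabla r_2|\lesssim n^{-1/2}$. Three independent copies of $(\tilde\Delta,p,1-p)$ have a determinant of order one. Thus $\mathbf F_n\asymp n^{1/2}\mathbf W^{-2}$ and $\gamma=1/2$.

**The competing shapes.** The cost (1) is now $n^{1/2}$ times the condition number of $\mathbf W^{-1}\mathbf M_n\mathbf W^{-1}$. For the identity, this condition number is $n^{1/2}$.

At a single draw, the form $\mathbf W\{\mathbf 1+n\mathcal I(\theta_1)\}\mathbf W$ is $\gtrsim n^{1/2}$ at $(0,1,0)$. It is $\lesssim1$ at $(0,1-p,-p)$, because the derivative of the mean in that direction is $O(|\Delta|)$. The condition number is therefore $\gtrsim n^{1/2}$.

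For the posterior covariance, the density bound gives $\mathbb E\,r_1^2\lesssim n^{-1}$ and $\mathbb E\,\Delta^2\lesssim n^{-1/4}$. Conversely, the covariance is $\gtrsim\mathbf W^2$. In addition, the box $\{p\le n^{-1/2},|\nu_2|\le n^{-1/2}\}$ has mass of order $n^{-1/4}$, the posterior is comparable to the uniform law on it, and $\nu_1$ ranges over $[-1,1]$. The same holds with the labels exchanged. The covariance is consequently of order $\operatorname{diag}(1,n^{-1/4},n^{-1/4})$, and the condition number is $n^{1/4}$.

The posterior covariance, which adaptive Metropolis algorithms aim to learn (Haario et al., 2001), is thus inflated by regions of vanishing mass.

## 5 Discussion

The large-sample approach to tuning extends to analytic models with arbitrary singularities, provided the Fisher information is averaged before it is inverted.

Three limitations remain. The results give orders in $n$, so they do not distinguish between constant acceptance rates such as 0.234 and 0.44. The upper bounds do not cover transitions between cells. Finally, when $\gamma>0$ we have not determined the optimum over unstable proposals, which lies between $n^{\gamma/3}$ and $n^\gamma$. It can be smaller than $n^\gamma$, as the ridge analysis of Beskos et al. (2018) suggests. In Section 4, the choice $\mathbf V_n=\mathbf W^2$ has $s_1\lesssim1$ and $s_1s_2s_3\asymp n^{-1/4}$, so Proposition 1 gives acceptance probability $n^{-1/4}$ and cost $n^{1/4}$.

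## Appendix A. Proofs

We work in one leading chart at a time, on the event that the draws lie in its image. Constants never depend on $n$ or $\mathbf V_n$. To prove a relation $\lesssim$, it suffices to prove it along a further subsequence of any subsequence. A relation that holds for every deterministic sequence of test objects holds uniformly over them. It therefore also holds for random test objects independent of the draw.

### A.1 The posterior in a chart

Let $E$ be the set of the $m$ indices with $b_i=\lambda\kappa_i$. Write $x=(x_E,x')$ and
$$x_E=z+t\,\kappa_E/|\kappa_E|^2,\qquad\kappa_E\cdot z=\log n,\qquad v:=(t,x')\in\Omega:=\mathbb R\times(0,\infty)^{d-m}.$$
Put $w=\kappa\cdot x-\log n=t+\kappa'\cdot x'$ and $\bar b=b'-\lambda\kappa'$. The entries of $\bar b$ are positive. Uniformly in $x$,
$$nK\asymp e^{-w},\qquad|\det\mathbf J|\asymp n^{-\lambda}e^{-\lambda w-\bar b\cdot x'}.$$

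The function $\psi_c(v)=\exp(-ce^{-w}-\lambda w-\bar b\cdot x')$ has moments of all orders. For fixed $v$, the variable $z$ ranges over a simplex of volume proportional to $(\log n+t)_+^{m-1}$. The chart therefore contributes order $n^{-\lambda}\ell_n$ to $\int e^{-cnK}$, for every $c>0$. The same calculation shows that non-leading charts contribute a smaller order.

By Assumption 2, the posterior density of $(z,v)$ lies between $\psi_C(v)/(C\ell_n)$ and $C\psi_{1/C}(v)/\ell_n$. Let $\Sigma_n=\{z\ge0:\kappa_E\cdot z=\log n\}$, and let $\Sigma_n^\circ$ be its subset where all coordinates are at least $\sqrt{\log n}$. We obtain three facts.

- **(F1)** The density of $v$ is dominated by a fixed integrable function.
- **(F2)** With probability tending to one, $z\in\Sigma_n^\circ$. If $m>1$, the probability that $z$ is within $O(\sqrt{\log n})$ of a hyperplane of $\{\kappa_E\cdot z=\log n\}$ tends to zero, uniformly over hyperplanes.
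- **(F3)** Where $v$ is bounded, $nK\asymp1$, $|\det\mathbf J|\asymp n^{-\lambda}$, $\pi_n\asymp n^\lambda/\ell_n$, and the density of $x$ has order $1/\ell_n$.

### A.2 Analytic functions at a posterior draw

Let $\mathcal V$ be the span of the minors of $\mathbf J$ and of the functions $(\partial_iK)\circ g$. Since $\mathbf J=-Dg(u)\operatorname{diag}(u)$, this is a finite-dimensional space of functions of $u$ that are analytic near $[0,1]^d$. By the Cauchy–Binet formula, it contains the minors of $\mathbf S_n^{-1}\mathbf J$ for every $\mathbf S_n$. This is what allows all proposals to be treated together.

Expand $h\in\mathcal V$ as $h=\sum_\beta u_E^\beta h_\beta(u')$, and let $\|h_\beta\|$ be the $L^2$ norm on $[0,1]^{d-m}$.

**Lemma 1.** *There is a finite set $\mathcal B$ such that, for all $h\in\mathcal V$ and small $|u_E|$, the sum $\sum_{\beta\notin\mathcal B}u_E^\beta h_\beta$ and its gradient in $x$ are bounded by $C|u_E|\sum_{\beta\in\mathcal B}u_E^\beta\|h_\beta\|$.*

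*Proof.* Order multi-indices coordinatewise, and let $\mathcal V_\beta=\{h:h_{\beta'}=0\text{ for all }\beta'\le\beta\}$. By Dickson's lemma, each set $\{\beta:\dim\mathcal V_\beta\le k\}$ has finitely many minimal elements. Let $\mathcal B$ consist of these elements, for all $k$, and all indices below them.

Every $\beta$ lies above some $\beta^\circ\in\mathcal B$ with $\mathcal V_{\beta^\circ}=\mathcal V_\beta$. The map $h\mapsto h_\beta$ then factors through $\mathcal V/\mathcal V_{\beta^\circ}$, on which $\sum_{\beta'\le\beta^\circ}\|h_{\beta'}\|$ is a norm. Cauchy's estimates give
$$\|h_\beta\|_{C^1}\le C^{1+|\beta|}\sum_{\beta'\le\beta^\circ}\|h_{\beta'}\|.$$
If $\beta\notin\mathcal B$, then $\beta\ne\beta'$ in every term. Summing the resulting geometric series proves the claim. ∎

Define $\|h\|_z^2:=\sum_{\beta\in\mathcal B}e^{-2\beta\cdot z}\|h_\beta\|^2$. For bounded $v$, and $z$ within a bounded distance of $\Sigma_n^\circ$, Lemma 1 gives
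$$|h|+|\nabla_xh|\le C\|h\|_z\qquad\text{for all }h\in\mathcal V.\tag{2}$$

**Lemma 2.** *Consider a fixed number of sequences $h=h_n\in\mathcal V$. Every subsequence has a further subsequence along which there are:*

- *an open set $\Omega_0\subset\Omega$ of full measure with at most $N_0$ components;*
- *at most $N_0$ disjoint convex sets $Z_{n,j}\subset\Sigma_n^\circ$, whose union contains $z$ with probability tending to one.*

*For every compact $\Omega_1\subset\Omega_0$ and large $n$, each $h$ satisfies $|h|\ge c\|h\|_z$ when $v\in\Omega_1$ and $z$ is within a bounded distance of some $Z_{n,j}$. On each $Z_{n,j}$, either $h=0$ or $\log\|h\|_z$ is affine up to $O(1)$. The number $N_0$ depends only on the chart and the number of sequences.*

*Proof.* Group the indices in $\mathcal B$ into classes modulo $\mathbb R\kappa_E$. Since $\kappa_E\cdot z=\log n$, a class with representative $\beta_0$ contributes
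$$c_ne^{-\beta_0\cdot z}H_n(v),\qquad H_n(v)=\sum_{\beta}e^{-t\beta\cdot\kappa_E/|\kappa_E|^2}\,\tilde h_{\beta,n}(e^{-x'}),\qquad\sum_\beta\|\tilde h_{\beta,n}\|^2=1.$$
The sums run over the class, and $\tilde h_{\beta,n}$ is a multiple of $h_\beta$. The squared weights $c_n^2e^{-2\beta_0\cdot z}$ add up to $\|h\|_z^2$.

Pass to a subsequence on which each $c_n$ is always zero or always positive, and each $H_n$ with $c_n>0$ converges locally uniformly to an analytic function $H$. The exponentials within a class are distinct, so $H\ne0$. Let $\Omega_0$ be the set where none of these limits vanishes.

In the variables $(e^{-t/|\kappa_E|^2},u')$, all possible sets $\Omega_0$ belong to one globally subanalytic family. The members of such a family have a uniformly bounded number of components (van den Dries and Miller, 1996).

For each choice of one class for every non-zero $h$, let $Z_{n,j}$ be the subset of $\Sigma_n^\circ$ on which each chosen weight exceeds the other weights of the same $h$ by a factor $e^{\sqrt{\log n}}$. These sets are convex and disjoint. Log-ratios of weights are non-constant affine functions of $z$, so (F2) gives the claim about their union. If $m=1$, there is only one class.

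Near $Z_{n,j}$, Lemma 1 gives $h=c_ne^{-\beta_0\cdot z}\{H(v)+o(1)\}$ and $\|h\|_z=c_ne^{-\beta_0\cdot z}\{1+o(1)\}$ for the chosen class. The remaining claims follow. ∎

With (F1) and (2), this shows that for every sequence $h_n\in\mathcal V$,
$$|h_n(\theta)|\asymp\|h_n\|_z.\tag{3}$$

Given a finite family of functions, call $x$ *$M$-regular* if $|v|\le M$, the cube $Q_x=x+[-1/M,1/M]^d$ lies in $(0,\infty)^d$, and $|\nabla h|\le M|h|$ on $Q_x$ for each $h$ in the family. On $Q_x$, each $h$ then either vanishes identically or keeps its sign and varies by a bounded factor. In Lemma 2, all points with $z\in\bigcup_jZ_{n,j}$ and $v\in\Omega_1$ are $M$-regular for some $M$ depending on $\Omega_1$. A draw is therefore $M$-regular with probability arbitrarily close to one when $M$ is large.

One consequence is that, for all sequences $\xi_n\in\mathbb R^d$ and $c_n\in\mathbb R$,
$$|\xi_n^T\theta-c_n|\gtrsim|\mathbf J(\theta)^T\xi_n|.\tag{4}$$
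To see this, take the entries of $\mathbf J^T\xi_n$ as the family. On a regular cube, some partial derivative of $\xi_n^T\Gamma$ has constant sign and is of order $|\mathbf J^T\xi_n|$. The inequality $|\xi_n^T\Gamma-c_n|<\eta|\mathbf J^T\xi_n|$ thus holds on a fraction $O(\eta)$ of the cube. Summing over a cover by cubes of bounded overlap, and using (F3), proves (4).

### A.3 Mixing in a curved box

In this section and the next, the family consists of the minors of $\mathbf S_n^{-1}\mathbf J$, and constants may depend on $M$. We use the coordinates $y=\mathbf S_n^{-1}\theta$, in which the increments have the standard normal density $\varphi$. Write $\pi$ and $P$ for the target and the kernel, and $\Phi=\mathbf S_n^{-1}\Gamma$.

**Lemma 3.** *If $x$ is $M$-regular, there are a rectangular box $B$ with sides of orders $s_1,\dots,s_d$ and a $C$-bi-Lipschitz map $\Psi$ such that $D_x:=\Psi(B)$ satisfies*
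$$\Phi(x+[-c,c]^d)\subset D_x\subset\Phi(Q_x).$$

*Proof.* Permute rows and columns according to Gaussian elimination with complete pivoting on $D\Phi(x)$. On $Q_x$ we can then write $D\Phi=\mathbf L\boldsymbol\Lambda\mathbf U$, with $\mathbf L$ unit lower triangular, $\boldsymbol\Lambda$ diagonal and $\mathbf U$ unit upper triangular.

All entries are ratios of minors, and those of $\mathbf L$ and $\mathbf U$ have modulus at most one at $x$. By regularity, $\mathbf L^{\pm1}$, $\mathbf U^{\pm1}$ and their first derivatives are bounded on $Q_x$. Also, $\Lambda_{kk}$ keeps its sign and has the order of $p_k:=|\Lambda_{kk}(x)|$. Complete pivoting gives $p_{k+1}\le2p_k$, so $p_k\asymp s_k$.

Let $\phi_k^t$ be the flow of the vector field $\mathbf U^{-1}e_k$, and set
$$X(t_1,\dots,t_d)=\phi_d^{t_d}\circ\dots\circ\phi_1^{t_1}(x),\qquad|t_k|\le c_0.$$
Then $DX=\mathbf U(x)^{-1}+O(c_0)$. For small $c_0$, the image of $X$ lies in $Q_x$ and contains a cube of fixed size around $x$.

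Since $D\Phi\,\mathbf U^{-1}e_k=\Lambda_{kk}\mathbf Le_k$, the flow $\phi_k$ preserves $\Phi_1,\dots,\Phi_{k-1}$. Hence $\Phi_i\circ X$ depends only on $t_1,\dots,t_i$, and its derivative in $t_i$ is a value of $\Lambda_{ii}$.

The first $j-1$ entries of $\mathbf L\boldsymbol\Lambda\mathbf U\,\partial_jX$ vanish, and so do those of $\boldsymbol\Lambda\mathbf U\,\partial_jX$. It follows that $|\partial_j(\Phi\circ X)|\le C\max_{k\ge j}p_k\le Cp_j$.

On $B=\prod_k[-c_0p_k,c_0p_k]$, define $\Psi(\zeta)=\Phi(X(\zeta_1/p_1,\dots,\zeta_d/p_d))$. Its Jacobian is bounded and triangular, with diagonal entries of constant sign that are bounded away from zero. Thus $\Psi$ is Lipschitz, and
$$|\zeta_i-\zeta_i'|\le C|\Psi_i(\zeta)-\Psi_i(\zeta')|+C\sum_{j<i}|\zeta_j-\zeta_j'|.$$
Induction on $i$ shows that its inverse is Lipschitz. ∎

By (F3), $\pi$ varies by a bounded factor on $D=D_x$, and $\pi(D)\asymp1/\ell_n$. Write $\pi_D=\pi(\cdot\mid D)$, and evaluate $A$ and $T$ at $x$. The next lemma concerns the original chain, which is free to leave $D$.

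**Lemma 4.** *Let $0<\eta<1/2$. For all $y\in D$ outside a set of $\pi_D$-measure $\eta$, and all $k\ge C\ell_n^{3/2}\eta^{-4}T$,*
$$\|P^k(y,\cdot)-\pi_DP^k\|_{\rm TV}\le C\eta.$$

*Proof.* **Step 1: functional inequalities.** Let $P_D$ be the chain observed at its successive visits to $D$. It is $\pi_D$-reversible and dominates $P$ on $D$. Identifying $D$ with $B$, its Dirichlet form satisfies
$$\mathcal E(f)\ge\frac c{|B|}\iint_{B\times B,\ |\zeta-\zeta'|_\infty\le2}\{f(\zeta)-f(\zeta')\}^2.$$

Let $\bar s=\max(1,s_1)$ and $1\le r\le\bar s$. Split $B$ into at most $C(\bar s/r)^d$ congruent boxes $B'$ with sides of order $\min(r,s_i)$. Split each $B'$ into congruent *small boxes* with sides at most one and of order $\min(1,s_i)$. These have volume of order $A$.

Apply the Poincaré inequality of a rectangular grid, whose constant is $O(r^2)$, to the averages of $f$ over the small boxes. Adding the variation within them gives
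$$\int_{B'}(f-f_{B'})^2\le\frac{Cr^2}{A}\iint_{B'\times B',\ |\zeta-\zeta'|_\infty\le2}\{f(\zeta)-f(\zeta')\}^2,$$
where $f_{B'}$ is the average over $B'$. Summing over $B'$, or taking $B'=B$, yields
$$\pi_D(f^2)\le\frac{Cr^2}A\mathcal E(f)+C_1(\bar s/r)^d\pi_D(|f|)^2,\qquad\operatorname{Var}_{\pi_D}f\le CT\mathcal E(f).\tag{5}$$

**Step 2: a nearly stationary stopping time.** Fix a partition of $B$ into small boxes. For $y\in D$, the measure $P(y,\cdot)$ dominates $cA$ times $\pi$ conditioned on the small box of $y$. Split the kernel accordingly, and wait until this component is used. This takes a geometric number of $P_D$-steps with parameter $cA$. The resulting law has density at most $C_1\bar s^d$ with respect to $\pi_D$, after enlarging $C_1$.

Now run an independent Poisson number of further $P_D$-steps, with mean $t$. Let $H(t)$ be the squared $L^2(\pi_D)$ norm of the resulting density. We use the standard Nash argument (Diaconis and Saloff-Coste, 1996). While $H\ge2C_1$, taking $r=\bar s(2C_1/H)^{1/d}$ in (5) gives $-H'\ge cH^{1+2/d}/T$. Hence $H\le2C_1$ after time $CT$. By the second inequality in (5), the law is within $\eta$ of $\pi_D$ in total variation at $t=CT\log(1/\eta)$.

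With probability at least $1-\eta$, the construction uses at most $j=\lceil CT/\eta\rceil$ steps of $P_D$. Let $\sigma$ be its duration in steps of $P$. By Kac's formula, $j$ returns to $D$ take expected time at most $j/\pi(D)$ from $\pi_D$. Two applications of Markov's inequality give
$$\mathbb P_y(\sigma>k_0)\le2\eta,\qquad k_0=\lceil C\ell_nT\eta^{-3}\rceil,$$
for $y$ outside a set of $\pi_D$-measure $\eta$.

**Step 3: deterministic times.** The operator $P$ is positive semidefinite (Baxendale, 2005). Indeed, the kernels $\min\{\pi(y),\pi(y')\}$ and $\varphi(y-y')$ are positive semidefinite, and so is their product. Consequently $\|P^i(1-P)\|\le1/(i+1)$ on $L^2(\pi)$.

For $|f|\le1$, let $f^*=\max_{0\le i\le k_0}|P^{k-i}f-P^kf|$. Telescoping gives $\|f^*\|_{L^2(\pi)}\le k_0/(k-k_0)$. By the strong Markov property at $\sigma$ and the Cauchy–Schwarz inequality,
$$|P^kf(y)-\pi_D(P^kf)|\le C\eta+\pi_D(f^*)\le C\eta+\frac{C\ell_n^{1/2}k_0}{k-k_0}.$$
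The right-hand side is at most $C\eta$ for the stated $k$. ∎

### A.4 Proof of Proposition 1

Pass to a subsequence as in Lemma 2, and fix a large $M$. Let $\mathcal G$ be the set of $2M$-regular points of a sufficiently fine fixed grid. The sets $D_x$, $x\in\mathcal G$, cover the images of all $M$-regular points. They have bounded overlap, so $|\mathcal G|\le C\ell_n$. Sets belonging to neighbouring grid points share a fixed fraction of their mass. On each $D_x$, the $s_i$ vary by bounded factors.

*Result (i).* For $y\in D=D_x$, the part of $D$ within unit distance of $y$ has volume at least $cA$. This gives the lower bound.

For $r\ge1$, any ball of radius $r$ meets $D$ in volume at most $Cr^dA$. Therefore
$$\int_Da_n\,d\pi\le\int_D\int\varphi(y-y')\pi(y')\,dy'\,dy\le\sup_{y'}\int_D\varphi(y-y')\,dy\le CA.$$
Thus $\pi_D(a_n)\le C\ell_nA$. Markov's inequality and bounded overlap give the upper bound.

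*Result (ii).* After $k$ steps, the chain from $\theta$ is still at $\theta$ with probability at least $1-ka_n(\theta)$. The chain from $\theta'$ gives that point no mass. Hence $\tau_n\ge3/\{4a_n(\theta)\}$, and (i) gives the first bound.

For the second, let $m_k(y)=\mathbb E_y|Y_k-y|^2$, where $(Y_k)$ is the chain. Since $1-P^k\le k(1-P)$, we have $\pi(m_k)\le kd$. If $\tau_n\le k$, Markov's inequality on two disjoint balls gives
$$|y-y'|^2\le6\{m_k(y)+m_k(y')\}.$$

Set $k_x=\lfloor\eta^2s_1(x)^2/\ell_n\rfloor$. With probability $1-O(\eta)$, we have $m_{k_x}(y)+m_{k_x}(y')\le\ell_nk_x/\eta$ for all $x\in\mathcal G$. On this event, $y\in D_x$ and $\tau_n\le k_x$ imply $|y-y'|^2\le C\eta s_1^2$. But (4), applied to the rows of $\mathbf S_n^{-1}$, shows that $|y-y'|\gtrsim s_1$. Letting $\eta\to0$ proves $\tau_n\gtrsim s_1^2/\ell_n$.

*Result (iii).* Take as cells the products of a set $Z_{n,j}$ and a component of $\Omega_0$. Assign points in several leading charts to the first one. Add one cell for the remainder, which has mass $o(1)$.

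Let $(z,v)$ and $(\tilde z,\tilde v)$ share a cell, with $v$ and $\tilde v$ in a fixed compact subset of $\Omega_0$. Join $v$ to $\tilde v$ within a larger compact subset, and then join $z$ to $\tilde z$ by a segment. The path has length $O(\ell_n)$ and consists of $M$-regular points for a suitable $M$.

Now $A^{-1}=\max_{0\le k\le d}(s_1\cdots s_k)/(s_1\cdots s_d)$, and $s_1\cdots s_k$ has the order of the largest $k\times k$ minor. By Lemma 2, $\log T$ is therefore, up to $O(1)$, a maximum of affine functions of $z$ along the path. By convexity, $T\le C\max\{T(\theta),T(\theta')\}$ along it.

Follow the path by $O(\ell_n)$ neighbouring grid points, and apply Lemma 4 with $\eta=\delta/\ell_n$. For small $\delta$, consecutive boxes $D$ and $D'$ share a point that is exceptional for neither. Hence $\|\pi_DP^k-\pi_{D'}P^k\|_{\rm TV}\le C\eta$. The draws themselves are exceptional with probability $O(\delta)$. Summing the errors gives
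$$\tau_n\lesssim\ell_n^{11/2}\max\{T(\theta),T(\theta')\}$$
within cells, along the subsequence.

Finally, fix $\omega_n$. Consider the infimum, over partitions into at most $N$ cells, of the probability that (iii) fails. Every subsequence has a further subsequence along which this infimum tends to zero, so it tends to zero. ∎

### A.5 Proofs of Theorem 1 and Proposition 2

*Construction of the matrices.* In a leading chart, define
$$\xi^T\mathbf C(z)\xi=\sum_i\|(\mathbf J^T\xi)_i\|_z^2,\qquad\xi^T\mathbf F(z)\xi=n^{2\lambda}\sum_i\|(\operatorname{adj}(\mathbf J)\xi)_i\|_z^2.$$
By (2) and (F3),
$$\mathbf J\mathbf J^T\lesssim\mathbf C(z),\qquad(\mathbf J\mathbf J^T)^{-1}\lesssim\mathbf F(z).\tag{6}$$
In particular, both matrices are positive definite. Applying (3) to the entries of $\mathbf S_n^{-1}\mathbf J$ and $\operatorname{adj}(\mathbf J)\mathbf S_n$ gives
$$s_1^2\asymp\operatorname{tr}\{\mathbf V_n^{-1}\mathbf C(z)\},\qquad s_d^{-2}\asymp\operatorname{tr}\{\mathbf V_n\mathbf F(z)\}.\tag{7}$$

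Let $\mathbf C_n$ and $\mathbf F_n$ be the sums of $\mathbf C(z^i)$ and $\mathbf F(z^i)$ over all leading charts and all vertices $z^i=(\log n/\kappa_i)e_i$ of $\Sigma_n$.

Both $\mathbf C(z)$ and $n^{-2\lambda}\mathbf F(z)$ are finite sums of fixed positive semidefinite matrices with weights $e^{-2\beta\cdot z}$. This has three consequences.

1. By convexity, $\mathbf C(z)\le\mathbf C_n$ and $\mathbf F(z)\le\mathbf F_n$ on $\Sigma_n$.
2. The trace of $\mathbf C_n\mathbf F_n$ is a finite sum of rational powers of $n$ with non-negative coefficients. It is thus of order $n^\gamma$ with $\gamma$ rational, and (6) gives $\gamma\ge0$.
3. If $|z-z^i|\le c\varepsilon\log n$, then $\mathbf C(z)\ge n^{-\varepsilon}\mathbf C(z^i)$ and $\mathbf F(z)\ge n^{-\varepsilon}\mathbf F(z^i)$. Call this region an *$\varepsilon$-corner*. For $\varepsilon>0$, its posterior mass is bounded away from zero, by Section A.1. If $m=1$, the corner is the whole chart and we take $\varepsilon=0$.

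*Proof of Theorem 1.* We have $\min(1,s_d)^d\le A\le\min(1,s_d)$. By Proposition 1(i) and (7), stability is therefore equivalent to $\operatorname{tr}\{\mathbf V_n\mathbf F(z)\}\lessapprox1$. By properties 1 and 3, this is equivalent to $\operatorname{tr}(\mathbf V_n\mathbf F_n)\lessapprox1$. This proves (i).

If $\mathbf V_n$ is stable, then $A\gtrapprox1$ and $s_1\ge s_d\gtrapprox1$, so $T\lessapprox\operatorname{tr}(\mathbf V_n^{-1}\mathbf C_n)$. Proposition 1(iii) gives the sufficiency in (ii).

We claim that, for any $\mathbf V_n$, a cost of at most $t_n$ implies
$$t_n\gtrapprox\operatorname{tr}(\mathbf V_n^{-1}\mathbf C_n),\qquad t_n^2\gtrapprox\operatorname{tr}(\mathbf V_n\mathbf F_n).\tag{8}$$
Suppose that the first relation fails. Along a subsequence, the ratio of its right-hand side to its left-hand side tends to infinity, polynomially if $m>1$. We may also assume that one vertex contributes a fixed fraction of the trace.

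For any partition into $N'$ cells, both draws lie in the $\varepsilon$-corner of that vertex and share a cell with probability at least $c/N'$, by the Cauchy–Schwarz inequality. There, Proposition 1(ii) and (7) give
$$\tau_n\gtrsim\ell_n^{-1}n^{-\varepsilon}\operatorname{tr}(\mathbf V_n^{-1}\mathbf C_n).$$
This contradicts Definition 2 when $\varepsilon$ is small and $\omega_n$ grows slowly. The second relation follows in the same way from $A^{-1}\ge s_d^{-1}$.

The first relation in (8) completes (ii). Parts (iii) and (iv) now follow from
$$\operatorname{tr}(\mathbf C_n\mathbf F_n)\le\operatorname{tr}(\mathbf V_n^{-1}\mathbf C_n)\operatorname{tr}(\mathbf V_n\mathbf F_n),$$
and from the choice $\mathbf V_n=\mathbf F_n^{-1}$, which attains the cost $n^\gamma$. ∎

*Proof of Proposition 2.* For (i), integrate $\mathbf J^T\xi_n$ along the segment joining the draws in the $x$ coordinates. Its length is $\lesssim\ell_n$, so (2) and property 1 give the bound. Minimality follows from (4) and (3), applied in each corner.

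For (ii), recall that $\mathbf F_n^{-1}\lesssim\mathbf J\mathbf J^T\lesssim\mathbf C_n$ and $|\det\mathbf J|\asymp n^{-\lambda}$. If $\gamma=0$, then $\mathbf C_n\lesssim\mathbf F_n^{-1}$, and the determinant bound follows. Conversely, the determinant bound forces $\mathbf C_n\lessapprox\mathbf J\mathbf J^T$. The choice $\mathbf V_n=\mathbf C_n$ then has $s_d\gtrapprox1$ and is stable, so Theorem 1(i) gives $\gamma=0$.

For (iii), relation (3) shows that each non-zero minor of $\mathbf J$ has the order of a rational power of $n$. The same then holds for the singular values, whose product is $|\det\mathbf J|$. ∎

### A.6 Proof of Theorem 2

*Upper bound.* The map $\rho\circ g$ is smooth and its norm is $O(u^{\kappa/2})$. Taylor's formula, applied to one variable at a time, shows that it equals $u^{\kappa/2}$ times a smooth map. Hence $\|D\rho\,\mathbf J\|^2\le CK\lesssim1/n$. Since $\mathbf J$ is bounded,
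$$\mathbf 1+n\mathcal I(\theta)\lesssim(\mathbf J\mathbf J^T)^{-1}\lesssim\mathbf F_n.$$

*Lower bound.* Define $\xi^T\mathbf G(z)\xi=n^2\|(\xi^T\nabla K)\circ g\|_z^2$, and let $\mathbf G_n$ be the sum over leading charts and vertices. Properties 1 and 3 hold for these matrices too.

**Step 1: a doubling inequality.** The argument is of the kind used by Roytwarf and Yomdin (1997). For a unit vector $e$, write $\partial_e=e^T\nabla$. Rings of analytic germs are Noetherian. Near each $(\theta,e)$, the ideals generated by $\partial_eK,\dots,\partial_e^jK$ therefore stop growing at some $j$. Differentiating the resulting relation shows that all higher derivatives lie in the same ideal on one neighbourhood. By compactness, there is $k\ge1$ such that
$$|\partial_e^{k+2}K|\le C\sum_{j=1}^{k+1}|\partial_e^jK|\quad\text{on }\Theta,\text{ for all }e.$$

Let $f(s)=\partial_eK(\theta+se)$ along a segment in $\Theta$. By Gronwall's inequality, $f$ differs from its Taylor polynomial of degree $k$ by at most $C|s|^{k+1}\sum_{j\le k}|f^{(j)}(0)|$. Thus $\sup_{|s|\le r}|f|\asymp\sum_{j\le k}r^j|f^{(j)}(0)|$, uniformly for $r$ below some $r_0>0$. It follows that
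$$\sup_{|s|\le Lr}|f|\le CL^k\sup_{|s|\le r}|f|\qquad(L\ge1,\ Lr\le r_0).\tag{9}$$

**Step 2: $\mathbf F_n\lessapprox\mathbf 1+\mathbf G_n$.** Suppose not. Along a subsequence there are vectors $\xi$ with $\xi^T\mathbf F_n\xi=1$ and $\eta^2:=\xi^T(\mathbf 1+\mathbf G_n)\xi\to0$, polynomially fast if $m>1$.

Consider a draw with $z\in\Sigma_n^\circ$, with $v$ in a fixed compact subset of $\Omega$, and at distance at least $c$ from $\partial\Theta$. In the $x$ coordinates, the line $\theta+s\xi$ solves $\dot x=\mathbf J^{-1}\xi$. By (2) and (F3), its speed is bounded, so it stays in a small fixed cube for $|s|\le s_0$. On this interval, (2) gives $|n\,\xi^T\nabla K(\theta+s\xi)|\le C\eta$.

Put $L=\eta^{-1/(k+1)}$. Then $L|\xi|\le L\eta\to0$, so the segment $|s|\le L$ stays well inside $\Theta$. By (9), $nK$ changes along it by at most $CL^{k+1}\eta=C$. A further displacement of size $O(1/n)$ also changes $nK$ by $O(1)$.

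By Assumption 2, the sequence $\mathbf V_n=L^2\xi\xi^T+n^{-2}\mathbf 1$ is therefore stable. But $\operatorname{tr}(\mathbf V_n\mathbf F_n)\ge L^2$, which contradicts Theorem 1(i).

**Step 3: finitely many draws recover $\mathbf G_n$.** Choose $q$ so that, with probability at least $1-\delta/2$, each $(\varepsilon/2)$-corner contains at least $d$ draws. Fix a corner, and let $\mathbf G=\mathbf G(z^i)$ have rank $r$. Take $r$ draws from this corner and set $X_l=n\nabla K(\theta_l)$.

By (2), the $X_l$ are orthogonal to the kernel of $\mathbf G$. By (3),
$$(\xi^TX_l)^2\gtrsim n^{-\varepsilon/2}\,\xi^T\mathbf G\xi$$
for every $\xi$ independent of $X_l$.

Use coordinates on the range of $\mathbf G$ in which $\mathbf G$ is the identity. Taking $\xi$ to be a unit normal to the other $r-1$ vectors shows that each $X_l$ is at distance $\gtrsim n^{-\varepsilon/4}$ from their span. The rows of the inverse of $(X_1,\dots,X_r)$ thus have norm $\lesssim n^{\varepsilon/4}$. Hence $\sum_lX_lX_l^T\gtrsim n^{-\varepsilon/2}\mathbf G$.

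Since $K=\|\rho\|^2$, the Cauchy–Schwarz inequality gives
$$X_lX_l^T\le4nK(\theta_l)\cdot n\mathcal I(\theta_l)\lesssim n\mathcal I(\theta_l).$$
Summing over corners and using Step 2 proves the lower bound on $\widehat{\mathbf F}_n$.

The claims about stability and cost follow from Theorem 1. Finally, $\widehat{\mathbf F}_n\le Cn\mathbf 1$ and $\mathbf C_n\le C\mathbf 1$, so $\gamma\le1$. ∎
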